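# A short proof of gradient descent convergence for overparameterized leaky ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Guo, Li and Lerman that gradient descent trains a sufficiently wide deep leaky ReLU network at a linear rate. The proof retains the explicit dependence on the leaky ReLU parameter $\alpha$, the learning rate and the depth-independent gradient bound, and it improves the width and the convergence rate. The lower bound on the gradient comes from the first layer alone, so data separation need not be tracked through the network. All nearby activation patterns are controlled by one union bound. We also show that the separation assumption must in general exclude antipodal inputs.

## 1 INTRODUCTION

Gradient descent (GD) fits the training data of a wide neural network (NN) even though the loss is neither convex nor smooth. Guo et al. (2024) quantified how this depends on the parameter $\alpha<1$ of a leaky rectified linear unit (ReLU). Their main theorem, Theorem 3.1, gives a linear convergence rate governed by $(1-\alpha)^2/(1+\alpha^2)$, a factor that is largest for the absolute value activation. The aim of this paper is to prove that theorem by a short argument from standard concentration inequalities.

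Two lines of work are relevant. The first concerns convergence at widths polynomial in the depth $L$ and the sample size $n$. Allen-Zhu et al. (2019) proved it for ReLU, and Zou and Gu (2019) lowered the width to order $n^8$. Guo et al. (2024) adapted this framework to leaky ReLUs and removed the depth from the gradient bound by summing over all layers. These proofs follow the separation of the data from layer to layer and rest on a long perturbation analysis. Recent work on deep ReLU regression continues to build on such perturbation estimates (Zhou et al., 2026). Nguyen (2021) found a much shorter argument, but it relies on training the output layer, which is frozen here.

The second line bounds the smallest eigenvalue of the neural tangent kernel. Nguyen et al. (2021) and Karhadkar et al. (2024) reduce the deep case to the features of one layer. The latter obtain a depth-independent bound for separated data, at widths exponential in $L$. For one layer and $\delta$-separated data, a power series argument gives the order $\delta/\sqrt{\ln n}$ (Panigrahi et al., 2020; Song, 2026; Becchetti et al., 2026). We transfer this one-layer bound to any depth at the cost of a constant factor.

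Our contributions are the following.

1. We prove the GD theorem of Guo et al. (2024) without importing any lemma about NNs. All constants are uniform in $\alpha<1$.
2. The proof lowers the factor $n^5L^{15}$ in the width to $n^4\ln^2(3n)L^{14}$, and it raises the factor $1/n$ in the rate to $1/\sqrt{\ln 3n}$.
3. We identify a condition on antipodal inputs that is implicit in the original proof, and we show when it can be dropped.

We describe the model in §2 and state the results in §3. In §4 we derive the theorem from two lemmas and compare the proof with earlier ones. Limitations are discussed in §5, and the appendix proves the lemmas.

## 2 PROBLEM SETUP

We use the model and the rescaled initialization of Guo et al. (2024). The data are unit vectors $x_1,\dots,x_n\in\mathbb R^p$ with labels $y_i\in\mathbb R^d$, where $\|y_i\|=O(1)$. For $\alpha<1$, let

$$\sigma_+=\frac1{\sqrt{1+\alpha^2}},\qquad \sigma_-=\frac{\alpha}{\sqrt{1+\alpha^2}},\qquad \kappa=(\sigma_+-\sigma_-)^2=\frac{(1-\alpha)^2}{1+\alpha^2}\in(0,2].$$

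The activation is $\sigma(z)=\sigma_+z$ for $z\ge0$ and $\sigma(z)=\sigma_-z$ for $z<0$. Zero counts as positive, so $\sigma'(0)=\sigma_+$.

The trainable parameters are the $m\times m$ matrices $W=(W_1,\dots,W_L)$, where $m\ge2$. The matrices $A\in\mathbb R^{m\times p}$ and $B\in\mathbb R^{d\times m}$ stay fixed. For the $i$th sample, define

$$h^i_0(W)=Ax_i,\qquad g^i_l(W)=W_lh^i_{l-1}(W),\qquad h^i_l(W)=\sigma(g^i_l(W)),\qquad e_i(W)=Bh^i_L(W)-y_i.$$

The loss is $\mathcal L(W)=\sum_i\|e_i(W)\|^2$. The entries of $A$, $B$ and $W^{(0)}_l$ are independent centered Gaussians with variances $1/m$, $1/d$ and $2/m$, respectively. Training follows

$$W^{(t+1)}=W^{(t)}-\eta\nabla\mathcal L(W^{(t)}),$$

with the gradient computed by backpropagation.

**Assumption 2.1.** There is $\delta\in(0,1]$ such that $\|x_i-x_j\|\ge\delta$ and $\|x_i+x_j\|\ge\delta$ for all $i\ne j$.

Guo et al. (2024) state only the first inequality. Their Lemma B.2 bounds squared cosines and thus uses the second implicitly. The second is automatic in the model of Allen-Zhu et al. (2019), which they follow, because there every input has last coordinate $1/\sqrt2$.

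Without the second inequality the theorem is false. Take three unit vectors with $v_1+v_2+v_3=0$, and give the six inputs $\pm v_k$ the labels $\pm1$. These inputs are at mutual distance at least $1$. If $\alpha=-1$, the network is an even function of its input, and if $L=1$, its odd part is linear. In both cases $\sum_iy_ie_i(W)=-6$, so $\mathcal L(W)\ge6$ for every $W$. Corollary 3.2 covers all other values of $\alpha$ and $L$ under the first inequality alone.

## 3 MAIN RESULTS

**Theorem 3.1.** There are constants $K,\rho,c>0$, depending only on the bound on the labels, with the following property. Suppose that Assumption 2.1 holds and

$$\frac m{\ln^4m}\ge K\,\frac{1+\alpha^2}{(1-\alpha)^2}\,\frac{n^4\ln^2(3n)\,L^{14}d}{\delta^4},\qquad 0<\eta\le\frac{\rho\,d}{nL^2m}.\tag{1}$$

Then, with probability at least $1-1/m$,

$$\mathcal L(W^{(t)})\le\gamma^t\mathcal L(W^{(0)})\ \text{ for all }t\ge0,\qquad \gamma=1-c\,\frac{(1-\alpha)^2}{1+\alpha^2}\,\frac{\eta\delta m}{d\sqrt{\ln3n}}.$$

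In particular, $\mathcal L(W^{(t)})<\epsilon$ as soon as $t>\ln(\epsilon/\mathcal L(W^{(0)}))/\ln\gamma$.

Since $\ln^2(3n)\le3n$ and $\sqrt{\ln3n}\le2n$, this implies Theorem 3.1 of Guo et al. (2024) under Assumption 2.1. That theorem requires $m/\ln^4m=\Omega(n^5L^{15}d/(\kappa\delta^4))$, allows the same learning rate, and gives $\gamma=1-\Omega(\kappa\eta\delta m/(nd))$. Its additional conditions $d=O(1)$ and $m=\Omega(\ln\ln\epsilon^{-1})$ are not needed here. As in that paper, the bound on the rate is best at $\alpha=-1$.

**Corollary 3.2.** Let $L\ge2$ and $\alpha\ne-1$, and assume only the first inequality of Assumption 2.1. Then Theorem 3.1 holds with $\delta$ replaced by

$$\delta_\alpha=\frac{|1-\alpha^2|}{1+\alpha^2}\,\delta$$

in (1) and in $\gamma$.

## 4 IDEAS OF PROOFS

### 4.1 Reduction to Two Lemmas

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the bound on the labels, and in particular not on $\rho$ or $K$. We choose $\rho<1$ small enough in terms of these constants, and then $K$ large enough in terms of $\rho$. Write $W^0=W^{(0)}$ and

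$$\beta=\sqrt{\frac md},\qquad \mu=\frac\delta{\sqrt{\ln3n}},\qquad \nu=\frac{\rho^2\mu}{nL^4\ln m},\qquad s=\nu m,\qquad R=\frac{\rho\,\nu^{3/2}}L.$$

Training will stay in the ball $\mathcal B=\{W:\|W-W^0\|_F\le R\}$, where $\|W\|_F^2=\sum_l\|W_l\|_F^2$. The number $s$ will bound how many neurons of a layer change sign. The definitions and (1) give

$$\kappa\mu\beta^2R^2\ge K\rho^8n\ln m,\qquad \kappa\mu m\ge Kn^4L^{14}d\ln m,\qquad s\ge100\,d\ln m,\qquad R\le\frac{\rho}{L^7}\sqrt{\frac\mu n}.\tag{2}$$

The next two lemmas hold together on an event of probability at least $1-1/m$.

**Lemma 4.1 (Semi-smoothness).** If $W,W+\Delta\in\mathcal B$ and $\mathcal L(W)\le\mathcal L(W^0)$, then

$$\mathcal L(W+\Delta)\le\mathcal L(W)+\langle\nabla\mathcal L(W),\Delta\rangle+C\rho\beta\sqrt{\kappa\mu\mathcal L(W)}\,\|\Delta\|_F+CnL^2\beta^2\|\Delta\|_F^2.$$

**Lemma 4.2 (Gradient bounds).** We have $\mathcal L(W^0)\le Cn\ln m$, and every $W\in\mathcal B$ satisfies

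$$c\kappa\mu\beta^2\mathcal L(W)\le\|\nabla\mathcal L(W)\|_F^2\le CnL^2\beta^2\mathcal L(W).$$

*Proof of Theorem 3.1.* Let $\mathcal L_t$ and $\nabla_t$ be the loss and the gradient at $W^{(t)}$. We show by induction that all iterates lie in $\mathcal B$ and

$$\mathcal L_{t+1}\le\mathcal L_t-\tfrac\eta2\|\nabla_t\|_F^2.\tag{3}$$

Suppose that $W^{(0)},\dots,W^{(t)}\in\mathcal B$ and that (3) holds at all steps $u<t$. At these steps, $\frac\eta2\|\nabla_u\|_F^2\le2\sqrt{\mathcal L_u}\,(\sqrt{\mathcal L_u}-\sqrt{\mathcal L_{u+1}})$. The lower gradient bound therefore gives

$$\eta\|\nabla_u\|_F\le\frac{C(\sqrt{\mathcal L_u}-\sqrt{\mathcal L_{u+1}})}{\beta\sqrt{\kappa\mu}}.$$

The upper gradient bound and $\eta nL^2\beta^2\le\rho$ give $\eta\|\nabla_t\|_F\le C\sqrt{\mathcal L_0}/\beta$. Adding the step lengths and using (2), we get

$$\|W^{(t+1)}-W^0\|_F\le\frac{C\sqrt{n\ln m}}{\beta\sqrt{\kappa\mu}}\le R.$$

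Hence Lemma 4.1 applies with $\Delta=-\eta\nabla_t$. By the lower gradient bound and the bound on $\eta$, each of its last two terms is at most $C\rho\eta\|\nabla_t\|_F^2$. This proves (3). One more use of the lower gradient bound yields $\mathcal L_{t+1}\le(1-c\eta\kappa\mu\beta^2)\mathcal L_t$. ∎

### 4.2 Discussion of Innovation

The proof of Guo et al. (2024) uses nine auxiliary lemmas, and it refers to Allen-Zhu et al. (2019) for the proofs of three of them. The present proof uses four, all proved below. Three changes account for the difference.

*One layer gives the gradient bound.* The activation signs of the first layer already distinguish the samples. A projection of codimension at most $n^2$ decouples the next weight matrix exactly from the rest of the backward pass. The deeper layers then only need to preserve norms, one sample at a time. This removes the propagation of separation, the construction of disjoint gradient regions and the sum over layers.

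*Exchanging slopes costs nothing.* Suppose that the two slopes are exchanged on a fixed set of neurons. The norm of a vector propagated through the layers keeps exactly the same distribution. A union bound then covers all nearby patterns before training starts. This removes the inductive splitting of perturbations into $\ell_2$ and $\ell_\infty$ parts and the expansion of products in sparse corrections.

*The leading effect of moving the weights is common to all samples.* After it is subtracted, every perturbation term carries a factor $\sqrt\kappa$. This keeps the width proportional to $1/\kappa$ as $\alpha\to1$.

Several ingredients come from earlier work.

- The reduction to two lemmas, the blockwise net, the count of small preactivations and the secant patterns follow Allen-Zhu et al. (2019). The path length argument follows Zou and Gu (2019).
- The sign symmetry appears in Hanin and Nica (2020) and, with modified masks, in Bartlett et al. (2021). Buchanan et al. (2021) take union bounds over perturbed patterns.
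- Conditioning a weight matrix on the forward pass is standard; see Arora et al. (2019).
- Part 1 of the proof of Lemma A.4 is the power series argument cited in §1, in the form given for sign features by Becchetti et al. (2026).

The stronger one-layer bound also matters for the width. In §4.1 of Guo et al. (2024), the first-order error has coefficient $\omega^{1/3}nL^2\sqrt{(\ln m)/\delta}$. For the radius $\omega$ chosen there, this is of order $\sqrt{n/L}$, which need not be small. Having $\mu$ in place of $\delta/n$ in Lemma 4.2 lets us absorb this error within the stated width.

## 5 DISCUSSION

The convergence theorem for deep leaky ReLU networks follows from a one-layer eigenvalue bound, a sign symmetry and a few telescoping identities. The required width remains far larger than those used in practice, and we have not optimized the power of $L$. Like the original, the result is an upper bound on the training error, so it does not prove that $\alpha=-1$ trains fastest. We have not treated the separate theorems of Guo et al. (2024) on stochastic gradient descent and generalization.

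## References

Allen-Zhu, Z., Li, Y., and Song, Z. (2019). A convergence theory for deep learning via over-parameterization. *ICML*.

Arora, S., Du, S. S., Hu, W., Li, Z., Salakhutdinov, R., and Wang, R. (2019). On exact computation with an infinitely wide neural net. *NeurIPS*.

Bartlett, P. L., Bubeck, S., and Cherapanamjeri, Y. (2021). Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611.

Becchetti, L., Russo, M., and Skorupinski, R. (2026). Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.

Buchanan, S., Gilboa, D., and Wright, J. (2021). Deep networks and the multiple manifold problem. *ICLR*. arXiv:2008.11245.

Guo, Y., Li, S., and Lerman, G. (2024). The effect of Leaky ReLUs on the training and generalization of overparameterized networks. *AISTATS*, PMLR 238. arXiv:2402.11942.

Hanin, B. and Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 376. arXiv:1812.05994.

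Karhadkar, K., Murray, M., and Montúfar, G. (2024). Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. *NeurIPS*. arXiv:2405.14630.

Nguyen, Q. (2021). On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*. arXiv:2101.09612.

Nguyen, Q., Mondelli, M., and Montúfar, G. (2021). Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*. arXiv:2012.11654.

Panigrahi, A., Shetty, A., and Goyal, N. (2020). Effect of activation functions on the training of overparametrized neural nets. *ICLR*.

Song (2026). Work on the smallest eigenvalue of the ReLU-derivative Gram matrix, as cited in Becchetti et al. (2026).

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

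Zhou, J., Wang, P., Lei, Y., Ying, Y., and Zhou, D.-X. (2026). Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764.

Zou, D. and Gu, Q. (2019). An improved analysis of training over-parameterized deep neural networks. *NeurIPS*.

# Appendix

## A Proofs

After fixing notation in §A.1, we study the initialization in §A.2 and the ball $\mathcal B$ in §A.3. We then prove Lemma 4.2 in §A.4, Lemma 4.1 in §A.5 and Corollary 3.2 in §A.6.

### A.1 Notation and Standard Tools

For matrices, $\|\cdot\|$ is the spectral norm. The coordinate projection onto $S\subseteq[m]$ is $\Pi_S$.

A *pattern* is a tuple $D=(D_1,\dots,D_L)$ of diagonal matrices with diagonal entries in $[\sigma_-,\sigma_+]$. Any two patterns satisfy $\|D_l\|\le1$ and $\|D_l-D_l'\|\le\sqrt\kappa$. A *segment* $P(W,D)$ is a product of consecutive factors of $D_LW_L\cdots D_1W_1$, and the empty product is $I$. Set

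$$Z_l(W,D)=BD_LW_L\cdots D_{l+1}W_{l+1}D_l,\qquad D^i_l(W)=\operatorname{diag}\sigma'(g^i_l(W)).$$

Backpropagation reads

$$\nabla_{W_l}\mathcal L(W)=2\sum_iZ_l(W,D^i(W))^\top e_i(W)\,h^i_{l-1}(W)^\top.\tag{4}$$

Without an argument, $h^i_l$, $g^i_l$ and $D^i$ denote the values at $W^0$, and $Z^i_l=Z_l(W^0,D^i)$. A pattern $D$ is *$i$-admissible* if each $D_l$ differs from $D^i_l$ in at most $s$ entries.

"With high probability" (w.h.p.) means outside an event of probability $O(m^{-2})$. We intersect a bounded number of such events, so the total failure probability is at most $1/m$ for large $K$. We use the following standard facts; see Vershynin (2018, §§2.3, 2.8, 4.2, 4.4) and Tropp (2012, Theorem 1.1).

- **Bernstein.** Let $\xi_j$ be independent and centered, with subexponential norms $O(1)$. Then $|\sum_ja_j\xi_j|\le C(\|a\|_2\sqrt x+\|a\|_\infty x)$ with probability at least $1-2e^{-x}$.
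- **Nets.** The unit sphere of a $k$-dimensional Euclidean space has a $1/4$-net of at most $9^k$ points. For a quadratic form $q$, the maximum of $|q|$ on the sphere is at most twice its maximum on the net.
- **Chernoff.** A binomial variable with mean at most $a$ exceeds $2a$ with probability at most $e^{-a/3}$.
- **Matrix Chernoff.** Let $u_1,\dots,u_m\in\mathbb R^n$ be independent, with $\|u_k\|^2\le n$ and $\mathbb Eu_ku_k^\top\succeq\lambda I$. Then $\sum_ku_ku_k^\top\succeq\frac12m\lambda I$ with probability at least $1-ne^{-m\lambda/(8n)}$.

The first two facts combine into the following estimate. We apply it with $t=4\ln m$ unless stated otherwise.

**Lemma A.1.** Let $G$ be a matrix with $k$ columns and jointly Gaussian centered entries. Suppose that $\mathbb E(u^\top Gv)^2\le\tau^2$ for all unit $u,v$, where $\tau>0$. With probability at least $1-2e^{-t}$, every $v$ satisfies

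$$\big|\|Gv\|^2-\mathbb E\|Gv\|^2\big|\le\tfrac12\mathbb E\|Gv\|^2+C\tau^2(k+t)\|v\|^2.$$

*Proof.* Put $x=t+k\ln9$. For fixed $v$, the variable $\|Gv\|^2$ has the law of $\sum_ja_jz_j^2$, with independent standard Gaussians $z_j$ and $0\le a_j\le\tau^2\|v\|^2$. Apply Bernstein's inequality and $\|a\|_2^2\le\|a\|_1\|a\|_\infty$. With probability at least $1-2e^{-x}$, the deviation is at most one quarter of

$$|v|_*^2:=\mathbb E\|Gv\|^2+C\tau^2x\|v\|^2.$$

Now take a union bound over a $1/4$-net for the Euclidean norm $|\cdot|_*$. ∎

### A.2 Initialization

**Lemma A.2.** W.h.p., the following hold for all $i\in[n]$ and $l\in[L]$.

1. $\|W^0_l\|\le C$, $\|B\|\le C\beta$, and $c\|x\|\le\|Ax\|\le C\|x\|$ for all $x$ in the span of the inputs.
2. $c\le\|h^i_l\|\le C$ and $\mathcal L(W^0)\le Cn\ln m$.
3. $\|P(W^0,D)\|\le C\sqrt L$ for every segment $P$ and every $i$-admissible $D$.
4. $\|BD^i_LW^0_L\cdots D^i_{l+1}W^0_{l+1}\Pi_S\|\le C\beta\sqrt{\nu\ln m}$ whenever $|S|\le s$.
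5. $\|(Z^i_l)^\top v\|\ge c\beta\|v\|$ for all $v\in\mathbb R^d$.
6. At most $s/4$ coordinates of $g^i_l$ have absolute value below $\theta:=c\nu/\sqrt m$.

*Proof.* Statement 1 follows from Lemma A.1, applied to $W^0_l$, to $B$, and to the restriction of $A$ to the span of the inputs.

The other statements rest on one distributional identity. Fix $i$ and sets $F_1,\dots,F_L\subseteq[m]$. Obtain $D$ from $D^i$ by exchanging $\sigma_+$ and $\sigma_-$ at the coordinates $F_l$ of each layer $l$. Let $P=D_bW^0_b\cdots D_aW^0_a$, and let $v$ be a unit vector that depends at most on $A$.

Condition on $A$ and the layers below $l$, where $a\le l\le b$. This fixes $h=h^i_{l-1}$ and the vector $u$ that enters layer $l$ in the computation of $Pv$. Replacing a row $w$ of $W^0_l$ by $-w$ preserves its law and $\langle w,u\rangle^2$, and it reverses the sign of $\langle w,h\rangle$. So the corresponding entry of $D_l$, exchanged or not, is uniform on $\{\sigma_+,\sigma_-\}$ and independent of $\langle w,u\rangle^2$. (If $h=0$, draw the entries of $D^i_l$ by independent fair coins. This convention is never invoked on the event of statements 1 and 2.)

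It follows that $\|Pv\|^2$ has the law of $X_a\cdots X_b$, where the $X_l$ are independent copies of

$$X=\frac2m\sum_{k=1}^m\xi_k^2z_k^2.$$

Here $\xi_k$ is uniform on $\{\sigma_+,\sigma_-\}$, $z_k\sim N(0,1)$, and all these variables are independent. Since $\sigma_+^2+\sigma_-^2=1$, we have $\mathbb EX=1$. The product is at most $\exp\sum_l(X_l-1)$, and it is at least $1/2$ if every $X_l\ge1-1/(2L)$. Bernstein's inequality thus gives

$$\mathbb P(\|Pv\|^2>4)\le2e^{-cm/L},\qquad \mathbb P(\|Pv\|^2<\tfrac12)\le2Le^{-cm/L^2}.\tag{5}$$

*Statement 2.* Apply (5) with empty sets $F_l$, $a=1$ and $v=h^i_0/\|h^i_0\|$. Given $h^i_L$, Lemma A.1 with $k=1$ yields $\|Bh^i_L\|^2\le C\ln m$, which bounds the loss.

*Statement 3.* Partition $[m]$ into $O(L)$ fixed blocks of size at most $c'm/L$, where $c'$ is a small constant. If $|S|\le c'm/L$, then (5) and a net give

$$\mathbb P(\|P\Pi_S\|^2>8)\le2\cdot9^{|S|}e^{-cm/L}\le2e^{-cm/(2L)}.$$

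Take a union bound over $i,a,b$, over all $F_1,\dots,F_L$ of size at most $s$, and over all $S$ that are blocks or have size at most $s$. There are at most $e^{CLs\ln m}\le e^{C\rho^2m/L}$ choices. For small $\rho$, w.h.p. all of them satisfy

$$\|P\Pi_S\|^2\le8.\tag{6}$$

Summing over the blocks gives $\|P\|^2\le CL$. A general segment is such a product, or $I$, with at most one extra factor of bounded norm at each end. Finally, a segment is affine in each diagonal entry of $D$. Its norm over the $i$-admissible patterns is therefore maximized at a pattern with entries in $\{\sigma_+,\sigma_-\}$, and these patterns have been covered.

*Statement 4.* Condition on $A$ and $W^0$. By (6), Lemma A.1 applies with $k\le s$ and $\tau^2=8/d$. The choice $t=Cs\ln m$ allows a union bound over $i,l,S$. The squared norm is then at most $12+Cs(\ln m)/d\le C\beta^2\nu\ln m$.

*Statement 5.* Let $P=D^i_LW^0_L\cdots D^i_lW^0_l$. Applying (5) to the coordinate vectors gives $\|P\|_F^2\ge m/2$ w.h.p. Condition on $A$ and $W^0$, and apply Lemma A.1 to $G=P^\top B^\top$. Here $k=d$, $\tau^2=CL/d$ and $\mathbb E\|Gv\|^2=\|P\|_F^2\|v\|^2/d$. By (2), $\|Gv\|\ge c\beta\|v\|$ for all $v$. Since $G=(W^0_l)^\top(Z^i_l)^\top$ and $\|W^0_l\|\le C$, the statement follows.

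*Statement 6.* Given $h^i_{l-1}$ of norm at least $c$, the coordinates of $g^i_l$ are independent Gaussians of variance at least $c/m$. Each lies in $(-\theta,\theta)$ with probability at most $\nu/8$, if the constant in $\theta$ is small. By Chernoff's bound, the statement fails with probability at most $e^{-s/24}\le m^{-4}$ for each $i,l$. ∎

### A.3 Perturbation

This section is deterministic and takes place on the event of Lemma A.2. We begin with two identities.

First, fix $i$ and two parameter tuples $W$ and $W'=W+\Delta$. Their *secant pattern* $\bar D$ is defined coordinatewise. Where $g^i_l(W)$ and $g^i_l(W')$ have the same sign, the entry of $\bar D_l$ is their common slope. Elsewhere it is the difference quotient of $\sigma$. Then $h^i_l(W')-h^i_l(W)=\bar D_l(g^i_l(W')-g^i_l(W))$, and unrolling this relation gives

$$h^i_l(W')-h^i_l(W)=\sum_{k=1}^l\bar D_lW_l\cdots\bar D_{k+1}W_{k+1}\bar D_k\,\Delta_k\,h^i_{k-1}(W').\tag{7}$$

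Second, changing a pattern one layer at a time gives

$$\Phi_l(W;D,D'):=Z_l(W,D)-Z_l(W,D')=\sum_{k=l}^LB\,[D'_LW_L\cdots D'_{k+1}W_{k+1}]\,(D_k-D'_k)\,[W_kD_{k-1}\cdots W_{l+1}D_l].\tag{8}$$

Each bracket is a segment of a single pattern. The first is $I$ when $k=L$, and the second is $I$ when $k=l$. In particular, Lemma A.2(1,3) implies

$$\|Z^i_l-Z^1_l\|\le C\beta\sqrt\kappa\,L^2.\tag{9}$$

**Lemma A.3.** Let $W\in\mathcal B$, $i\in[n]$, $l\in[L]$, and let $D$ be $i$-admissible.

1. $\|h^i_l(W)-h^i_l\|\le\frac12\|h^i_l\|$, and $g^i_l(W)$ and $g^i_l$ differ in sign in at most $s/2$ coordinates.
2. Every segment satisfies $\|P(W,D)\|\le C\sqrt L$ and $\|P(W,D)-P(W^0,D)\|\le CL^{3/2}R$.
3. The matrix $E_l(W)=Z_l(W,D^1)-Z^1_l$, which depends on neither $i$ nor $D$, satisfies

$$\|Z_l(W,D)-Z^i_l-E_l(W)\|\le C\rho\beta\sqrt{\frac{\kappa\mu}{nL}}.$$

*Proof.* Put $\Delta=W-W^0$, so that $\sum_k\|\Delta_k\|\le\sqrt LR$.

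*Statement 1.* Suppose that it holds below layer $l$. Then the first $l-1$ layers of the secant pattern of $W^0$ and $W$ belong to an $i$-admissible pattern. By (7) and Lemma A.2(1–3), $\|h^i_{l-1}(W)-h^i_{l-1}\|\le CLR$. Hence

$$\|g^i_l(W)-g^i_l\|\le\|W^0_l\|\,\|h^i_{l-1}(W)-h^i_{l-1}\|+\|\Delta_l\|\,\|h^i_{l-1}(W)\|\le CLR=C\rho\nu^{3/2}.$$

The constant does not grow with $l$, because it depends only on Lemma A.2 and the induction hypothesis. Since $\sigma$ is 1-Lipschitz, the first claim follows for small $\rho$. A coordinate that changes sign either starts in $(-\theta,\theta)$ or moves by at least $\theta$. The number of sign changes is therefore at most

$$s/4+C\rho^2\nu^3/\theta^2\le s/4+C\rho^2s\le s/2.$$

*Statement 2.* Let $M$ be the largest norm of a segment at $(W,D)$. Changing the weights one layer at a time writes $P(W,D)-P(W^0,D)$ as $\sum_kP'_k(W^0,D)\,\Delta_k\,P''_k(W,D)$, where $P'_k$ and $P''_k$ are segments. Its norm is at most $CLRM$. Thus $M\le C\sqrt L+CLRM$. As $CLR\le1/2$, both bounds follow.

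*Statement 3.* The matrix to be bounded equals

$$\Phi_l(W^0;D,D^i)+\big[\Phi_l(W;D,D^1)-\Phi_l(W^0;D,D^1)\big].$$

In the expansion (8) of the first term, each $D_k-D^i_k$ is supported on at most $s$ coordinates. By Lemma A.2(3,4), this term has norm at most

$$L\cdot C\beta\sqrt{\nu\ln m}\cdot\sqrt\kappa\cdot\sqrt L=C\rho\beta\sqrt{\kappa\mu/(nL)}.$$

For the bracket, apply statement 2 to both segments in (8), noting that $D^1$ is 1-admissible. This gives the bound $L\cdot C\beta\sqrt\kappa\cdot\sqrt L\cdot L^{3/2}R$, which is at most $C\rho\beta\sqrt{\kappa\mu/(nL)}$ by (2). ∎

By statement 1, the pattern $D^i(W)$ is $i$-admissible for every $W\in\mathcal B$. So is the secant pattern of any two points of $\mathcal B$.

### A.4 Gradient Bounds and Proof of Lemma 4.2

**Lemma A.4.** W.h.p., every $r=(r_1,\dots,r_n)\in(\mathbb R^d)^n$ satisfies

$$N(r):=\Big\|\sum_i(Z^i_1)^\top r_i\Big\|\ge c\beta\sqrt{\kappa\mu}\,\|r\|.$$

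*Proof.* **Part 1: the first layer.** Condition on $A$ satisfying Lemma A.2(1). Let $\Sigma$ be the Gram matrix of the unit vectors $h^i_0/\|h^i_0\|$. For $i\ne j$, Assumption 2.1 gives

$$1-\Sigma_{ij}^2=\min_{z\in\mathbb R}\frac{\|A(x_i-zx_j)\|^2}{\|Ax_i\|^2}\ge c\,(1-\langle x_i,x_j\rangle^2)\ge c\delta^2.\tag{10}$$

The vectors $u_k=((D^i_1)_{kk})_{i\in[n]}$, $k\in[m]$, are independent, and $\|u_k\|^2\le n$. Standard Gaussians with correlation $z$ have sign correlation $\frac2\pi\arcsin z$. Expanding the arcsine, we obtain

$$\mathbb Eu_ku_k^\top=\frac{(\sigma_++\sigma_-)^2}4\mathbf 1\mathbf 1^\top+\frac\kappa{2\pi}\sum_{q\ge0}\frac{\binom{2q}q}{4^q(2q+1)}\,\Sigma^{\circ(2q+1)},$$

where $\circ$ denotes entrywise powers. Every term is positive semidefinite by the Schur product theorem.

Let $q_0=\lceil C\delta^{-2}\ln3n\rceil$. For $q\ge q_0$, (10) shows that the off-diagonal entries of $\Sigma^{\circ(2q+1)}$ have absolute value at most $1/(2n)$. Hence $\Sigma^{\circ(2q+1)}\succeq I/2$. The coefficients of the series are at least $cq^{-3/2}$ for $q\ge1$, so those with $q\ge q_0$ sum to at least $cq_0^{-1/2}\ge c\mu$. Therefore $\mathbb Eu_ku_k^\top\succeq c\kappa\mu I$. By the matrix Chernoff bound and (2), w.h.p.

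$$\sum_ku_ku_k^\top\succeq c\kappa\mu mI.\tag{11}$$

**Part 2: the remaining layers.** Write $(Z^i_1)^\top=D^i_1\Gamma^\top V_i$, where $\Gamma$ has independent standard Gaussian entries. If $L\ge2$, take $\Gamma=\sqrt{m/2}\,W^0_2$ and $V_i=\sqrt{2/m}\,(Z^i_2)^\top$. If $L=1$, take $\Gamma=\sqrt d\,B$ and $V_i=I/\sqrt d$. By Lemma A.2(1,3,5), w.h.p.

$$\frac cd\|v\|^2\le\|V_iv\|^2\le\frac{CL}d\|v\|^2\qquad\text{for all }i\text{ and }v.\tag{12}$$

Let $H$ be the orthogonal projection onto the span of $h^1_1,\dots,h^n_1$. Let $Q$ be the projection onto the orthogonal complement of the $n^2$ vectors $D^i_1h^j_1$. Then $QD^i_1H=0$, so $QD^i_1\Gamma^\top$ depends on $\Gamma$ only through $\Gamma(I-H)$. In contrast, the $V_i$ depend on $\Gamma$ only through the forward pass, and hence only through $\Gamma H$. Given the earlier layers, $\Gamma H$ and $\Gamma(I-H)$ are independent.

Condition on $\Gamma H$ and on all the other random matrices. This fixes $Q$, $D^i_1$ and $V_i$, and we may assume (11) and (12). The linear map $Gr=Q\sum_i(Z^i_1)^\top r_i$ then has the same law as

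$$r\mapsto Q\zeta(r),\qquad \zeta(r)=\sum_iD^i_1\widetilde\Gamma^\top V_ir_i,$$

where $\widetilde\Gamma$ is an independent copy of $\Gamma$. The coordinates of $\zeta(r)$ are independent centered Gaussians with variances $\tau_k^2=\|\sum_i(u_k)_iV_ir_i\|^2$. By (11) and (12),

$$\sum_k\tau_k^2\ge c\kappa\mu m\sum_i\|V_ir_i\|^2\ge\frac{c\kappa\mu m}d\|r\|^2,\qquad \max_k\tau_k^2\le\frac{CnL}d\|r\|^2.$$

Since $I-Q$ has rank at most $n^2$, we have $\mathbb E\|Gr\|^2\ge\sum_k\tau_k^2-n^2\max_k\tau_k^2$. Apply Lemma A.1 with $nd$ columns and $\tau^2=CnL/d$. W.h.p., every $r$ satisfies

$$N(r)^2\ge\|Gr\|^2\ge\frac{c\kappa\mu m-CnL(n^2+nd+\ln m)}d\,\|r\|^2.$$

By (2), the right side is at least $c\kappa\mu\beta^2\|r\|^2$. ∎

*Proof of Lemma 4.2.* The initial loss was bounded in Lemma A.2(2). By (4) and Lemma A.3(1,2), $\|\nabla_{W_l}\mathcal L(W)\|_F\le C\beta\sqrt L\sum_i\|e_i(W)\|$. Squaring and summing over $l$ gives the upper bound.

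For the lower bound, we extend Lemma A.4 to $W\in\mathcal B$. By Lemma A.3(3) and Lemma A.4,

$$\Big\|\sum_iZ_1(W,D^i(W))^\top r_i\Big\|\ge N(r)-C\rho N(r)-\|E_1(W)\|\,\Big\|\sum_ir_i\Big\|.$$

To bound the last term, use Lemma A.2(5), then (9), then Lemma A.4:

$$c\beta\Big\|\sum_ir_i\Big\|\le\Big\|(Z^1_1)^\top\sum_ir_i\Big\|\le N(r)+C\beta L^2\sqrt{\kappa n}\,\|r\|\le CL^2\sqrt{n/\mu}\,N(r).$$

Lemma A.3(2) gives $\|E_1(W)\|\le C\beta L^{3/2}R$. The last term is thus at most $CL^{7/2}R\sqrt{n/\mu}\,N(r)$, which is at most $C\rho N(r)$ by (2). For small $\rho$, we conclude that every $r$ satisfies

$$\Big\|\sum_iZ_1(W,D^i(W))^\top r_i\Big\|\ge\tfrac12N(r)\ge c\beta\sqrt{\kappa\mu}\,\|r\|.$$

By (4), the $k$th column of $\nabla_{W_1}\mathcal L(W)$ is the sum on the left with $r_i=2(h^i_0(W))_k\,e_i(W)$. Summing the squared norms of the columns gives

$$\|\nabla_{W_1}\mathcal L(W)\|_F^2\ge c\kappa\mu\beta^2\sum_i\|h^i_0(W)\|^2\|e_i(W)\|^2\ge c\kappa\mu\beta^2\mathcal L(W).$$

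This is the lower bound. ∎

### A.5 Proof of Lemma 4.1

Let $W'=W+\Delta$ and fix $i$. The secant pattern $\bar D$ of $W$ and $W'$ is $i$-admissible. Hence (7) and Lemma A.3(1,2) give $\|h^i_l(W')-h^i_l(W)\|\le CL\|\Delta\|_F$ for all $l$. By (7), the change in the residual and its linearization are

$$\phi_i=e_i(W')-e_i(W)=\sum_lZ_l(W,\bar D)\Delta_lh^i_{l-1}(W'),\qquad \psi_i=\sum_lZ_l(W,D^i(W))\Delta_lh^i_{l-1}(W).$$

Apply Lemma A.3(3) to $\bar D$ and to $D^i(W)$, and subtract. The common terms cancel, leaving

$$\|Z_l(W,\bar D)-Z_l(W,D^i(W))\|\le C\rho\beta\sqrt{\kappa\mu/(nL)}.$$

Both matrices have norm at most $C\beta\sqrt L$, and $\sum_l\|\Delta_l\|\le\sqrt L\|\Delta\|_F$. Consequently,

$$\|\phi_i\|\le C\beta L\|\Delta\|_F,\qquad \|\phi_i-\psi_i\|\le C\rho\beta\sqrt{\kappa\mu/n}\,\|\Delta\|_F+C\beta L^2\|\Delta\|_F^2.$$

Insert these bounds into the identity

$$\mathcal L(W')-\mathcal L(W)-\langle\nabla\mathcal L(W),\Delta\rangle=\sum_i\big(2\langle e_i(W),\phi_i-\psi_i\rangle+\|\phi_i\|^2\big).$$

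For the term linear in $\|\Delta\|_F$, use $\sum_i\|e_i(W)\|\le\sqrt{n\mathcal L(W)}$. For the quadratic term, use also $\sqrt{n\mathcal L(W)}\le Cn\sqrt{\ln m}\le Cn\beta$. This proves the lemma. ∎

### A.6 Proof of Corollary 3.2

Define $\mu$ using $\delta_\alpha$ in place of $\delta$. Assumption 2.1 entered the proof only through (10). It therefore suffices to prove (10), with $\delta_\alpha$, for the cosines between the vectors $h^i_1$. The argument of §A.4 then applies with the layer indices $0,1,2$ replaced by $1,2,3$. In Part 1 we condition on both $A$ and $W^0_1$, and in Part 2 the case $L=2$ takes the place of $L=1$.

Let $\Sigma$ be as in §A.4, fix $i\ne j$, and put $z=\|Ax_i\|/\|Ax_j\|\ge c$. By Lemma A.2(1),

$$2(1-\Sigma_{ij})=\frac{\|A(x_i-zx_j)\|^2}{\|Ax_i\|^2}\ge c\big((1-z)^2+z\|x_i-x_j\|^2\big)\ge c\delta^2.$$

Write $\sigma(x)=ax+b|x|$. Then $a^2+b^2=1/2$ and $\delta_\alpha=4|a|b\delta$. For standard Gaussians $\xi,\xi'$ with correlation $\Sigma_{ij}$,

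$$\chi:=2\,\mathbb E\sigma(\xi)\sigma(\xi')=2a^2\Sigma_{ij}+2b^2\,\mathbb E|\xi\xi'|\in\big[-1+2b^2,\ 1-ca^2\delta^2\big].$$

Thus $|\chi|\le1-c\delta_\alpha^2$.

Given $A$, the vectors $h^i_1/\|h^i_0\|$ and $h^j_1/\|h^j_0\|$ have expected squared norms $1$ and expected inner product $\chi$. By Bernstein's inequality, w.h.p. their cosine is within $C\sqrt{(\ln m)/m}$ of $\chi$, for all pairs $i\ne j$. The width condition bounds this error by $C\delta_\alpha^2/\sqrt K$. For large $K$, every such cosine therefore has absolute value at most $1-c\delta_\alpha^2$, as required. ∎
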